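# Splitting a Pure Privacy Budget in Distributed Systems: A Dimension-Free Reduction for Euclidean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation by $N$ data providers who hold $m$ records each and do not trust the server. Take any estimator that one provider could run under pure $\epsilon_0$-differential privacy. We turn it into an interactive $(\epsilon,\delta)$-private protocol with the same Euclidean error, up to a constant factor. The only requirement is that $\epsilon\sqrt N$ exceed $\epsilon_0$ by a factor polylogarithmic in $m\epsilon_0$, $1/\delta$ and the ratio of the parameter range to the error. No statistical model is assumed, and the dimension does not appear.

The factor $\sqrt N$ is optimal. The reduction extends to $\ell_p$ error for every fixed $p<\infty$ and fails for $\ell_\infty$. For arbitrary tasks with finitely many outputs and i.i.d. records, it holds when $m\epsilon_0^2$ is a small constant, and it can fail once $m\epsilon_0^2\ge C\log m$. Applications include robust estimators and sparse principal subspaces. The protocols match the accuracy of one provider rather than that of the pooled sample, and they are not computationally efficient in general.

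## 1 Introduction

Institutions that hold sensitive records often want a joint analysis but have no curator whom they all trust. Every message that leaves an institution must then be differentially private. Ge, Wang, Wang and Liu [1] studied sparse PCA in this setting. Their providers add Gaussian noise to the steps of an orthogonal iteration, and the server averages and thresholds. Thresholding makes the noise harmless even when its Euclidean norm is very large. Their guarantee needs a good initial value and records in the unit ball, and the second assumption hides a dependence on the dimension [2].

Later work found the privacy cost of several other distributed problems [3, 4, 5]. One pattern recurs: $N$ providers with budget $\epsilon$ have the privacy error of one provider with budget $\epsilon\sqrt N$. When an estimator adds noise to a statistic, this is simply the effect of averaging. Many of the best private estimators have no such form. The exponential mechanism [6], for example, may output a nearly uniform point when its budget is divided by $\sqrt N$. We therefore ask:

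> Can $N$ providers with budget about $\epsilon_0/\sqrt N$ do whatever one provider can do with budget $\epsilon_0$?

We answer this question for purely private estimators.

- **Euclidean and $\ell_p$ estimation.** The answer is yes, up to logarithmic factors in the budget and a constant factor in the error, for every fixed $p<\infty$ (Theorem 4.4). This follows from a guarantee for arbitrary datasets (Theorem 4.2). Given any $\epsilon_0$-private mechanisms with values in the Euclidean unit ball, the providers can compute the average of their means with squared error $\widetilde O(\epsilon_0/(\epsilon\sqrt N))$, in every dimension.
- **Arbitrary tasks.** For i.i.d. records and finitely many outputs, the answer is yes when $m\epsilon_0^2$ is small. The providers can then approximately sample from the output law of the mechanism (Theorem 4.5).
- **Limits.** The factor $\sqrt N$ cannot be improved. Exponentially many providers may be needed for $\ell_\infty$ error, and $e^{\Omega(m\epsilon_0^2)}$ providers for general tasks with $m\epsilon_0^2\ge C\log m$. Both statements are for $\epsilon\le1/m$ and sufficiently small $\delta$ (Theorem 4.8).

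As in [1], our protocol iterates Gaussian perturbation and averaging. The thresholding step is replaced by an operation built from the log-Laplace transform of the given mechanism.

**Related work.** The closest general tool that we know is the projection mechanism [7], which was adapted to local privacy in [8]. Applied to the means of the mechanisms, it loses a factor $\sqrt{m\epsilon_0}$ in the budget (see Lemma B.4). We reduce this loss to $\log^{3/2}(2+m\epsilon_0)$. The loss matters because $m\epsilon_0$ is at least of the order of the packing entropy of the parameter set. Subsample-and-aggregate [9] is also generic, but it runs the estimator on small blocks of data and inherits their accuracy.

Reductions from robustness to privacy are known for a trusted curator [10, 11], and Corollary 4.6 carries them to an untrusted server. Selection through Gaussian queries or private aggregation is studied in [12, 13]. To our knowledge, no earlier result divides the budget of an arbitrary private estimator at polylogarithmic cost.

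Our proofs use Gaussian smoothing and Blackwell's approachability argument [14]. Theorem 4.5 also uses correlated sampling, whose connection with privacy was developed in [15, 16].

## 2 Background

Provider $j$ holds a dataset $S_j\in\mathcal X^m$. Two datasets are neighbors if they differ in one record. A mechanism $M$ is $(\epsilon,\delta)$-private if
$$\Pr(M(S)\in E)\le e^\epsilon\Pr(M(S')\in E)+\delta$$
for all neighbors $S,S'$ and all events $E$. It is $\epsilon$-private if this holds with $\delta=0$.

A protocol has finitely many rounds. Each message is a randomized function of the sender's data and the earlier messages. The protocol is $(\epsilon,\delta)$-private if its whole transcript, including public randomness, is $(\epsilon,\delta)$-private in each $S_j$ for all values of the other datasets.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $\epsilon_0>0$. We write $\|\cdot\|$ for the Euclidean norm and $g$ for an independent standard Gaussian vector. The letters $c,C$ denote positive absolute constants, and a subscript $p$ indicates dependence on $p$.

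## 3 Algorithm

Let $M_1,\dots,M_N$ be publicly specified $\epsilon_0$-private mechanisms with values in the unit ball of $\mathbb R^d$. For fixed datasets, the target is
$$\mu=\frac1N\sum_{j=1}^N\mathbb E\,M_j(S_j).$$
Let $\mathcal C$ be the closed convex hull of the values that $\mu$ takes as the datasets vary. Define
$$\Lambda_j(S;w)=\log\mathbb E\,e^{\langle w,M_j(S)\rangle},\qquad H_j(S;w,\sigma)=\mathbb E_g\nabla\Lambda_j(S;w+\sigma g).$$
The gradient of $\Lambda_j$ is the mean of $M_j(S)$ under an exponential tilt, so $\|H_j\|\le1$.

Given a budget $\rho>0$, set
$$\kappa=\frac{\epsilon_0}{\sqrt{\rho N}},\qquad T=\lceil\log_4(2+2m\epsilon_0)\rceil,\qquad \gamma=4\kappa\sqrt T,$$
$$K=\max\{4,\lceil32/\gamma\rceil\},\qquad h=4/K,\qquad \tau_t=2^{1-t}\kappa .$$

**Algorithm 1.**

1. Provider $j$ sends $\mathbb E M_j(S_j)+\mathcal N(0,N\tau_0^2I)$. The server averages these messages to get $z_0$.
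2. For $t=0,\dots,T-1$, the server sets $x_0=z_t$ and repeats the following for $i=0,\dots,K-1$.
   - It broadcasts $w_i=\gamma\tau_t^{-2}(z_t-x_i)$.
   - Provider $j$ sends $H_j(S_j;w_i,\gamma/\tau_t)+\mathcal N(0,\tfrac18NK\tau_t^2I)$.
   - It averages the replies to get $\tilde y_i$, and sets $x_{i+1}=(1-h)x_i+h\tilde y_i$.

   It then sets $z_{t+1}=K^{-1}\sum_{i=0}^{K-1}x_i$.
3. The output $\hat\mu$ is the Euclidean projection of $z_T$ onto $\mathcal C$.

The vector $z_0$ is unbiased, but its noise has norm about $\kappa\sqrt d$. Each stage rebuilds the current estimate from fresh replies. A less noisy estimate permits stronger smoothing, which lowers the sensitivity of the replies. The noise level therefore halves in each stage at a fixed privacy cost.

## 4 Main Results

### 4.1 Privacy and accuracy

**Theorem 4.1.** With $\rho=\epsilon^2/(4\log(1/\delta))$, Algorithm 1 is $(\epsilon,\delta)$-private.

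**Theorem 4.2 (Main Theorem).** For every $d$, every $\rho>0$, all $\epsilon_0$-private mechanisms $M_j$ with values in the unit ball, and all datasets,
$$\mathbb E\|\hat\mu-\mu\|^2\le16\,\kappa\,T^{3/2}.$$
For the budget in Theorem 4.1, the right-hand side equals
$$32\,T^{3/2}\sqrt{\log(1/\delta)}\;\frac{\epsilon_0}{\epsilon\sqrt N}.$$

### 4.2 The reduction

Fix $p\in[1,\infty)$. The constant $\beta_p>0$ below depends only on $p$.

**Assumption 4.3.** The $\mathbb R^d$-valued estimators $M_j$ are $\epsilon_0$-private. The parameter $\theta$ satisfies $\|\theta\|_p\le R$, and
$$\frac1N\sum_{j=1}^N\Pr\big(\|M_j(S_j)-\theta\|_p>\alpha\big)\le\beta_p,$$
where the probability is over the data and the estimators. The numbers $R$ and $\alpha$ are known.

**Assumption Justifications.**

- The assumption says that a typical provider would succeed alone if it were allowed budget $\epsilon_0$. This budget may exceed one.
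- The datasets may have any joint law, and a small fraction of them may be unrelated to $\theta$.

Define
$$J=\lceil\log_2(2+R/\alpha)\rceil,\qquad \mathcal L=T^{3/2}\sqrt{J\log(2J)\log(1/\delta)}.$$

**Theorem 4.4.** Suppose that $\epsilon\sqrt N\ge C_p\,\mathcal L\,\epsilon_0$. There is an $(\epsilon,\delta)$-private protocol with $O_p(JT^2)$ rounds such that, under Assumption 4.3,
$$\|\hat\theta-\theta\|_p\le C_p\,\alpha$$
with probability at least $0.9$.

Every provider message in this protocol is a Gaussian mechanism. The case $N=1$ thus shows that, for $\epsilon_0\le1/(C_p\mathcal L)$, adaptive Gaussian mechanisms can replace any purely private estimator at a polylogarithmic cost in the budget.

When $\epsilon_0$ is small, no geometry is needed.

**Theorem 4.5.** Let $M$ be an $\epsilon_0$-private mechanism with finite range, and let $\beta\in(0,1)$. Suppose that
$$\epsilon_0\sqrt m\le\beta/24,\qquad \epsilon\sqrt N\ge C\beta^{-2}\epsilon_0\log^{3/2}(em)\sqrt{\log(1/\delta)}.$$
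There is an $(\epsilon,\delta)$-private protocol with the following property. If all records are i.i.d. from any law $P$, its output is within total variation distance $\beta$ of $M(S)$, where $S\sim P^m$.

### 4.3 Robust estimators and sparse PCA

**Corollary 4.6.** Let $\Theta$ lie in the $\ell_p$ ball of radius $R$ and have an $\alpha$-net of size at most $e^{H}$, where $H\ge1$. Let $\theta\in\Theta$, $b\ge1$ and $f:\mathcal X^m\to\Theta$. Suppose that for each $j$, with probability at least $1-\beta_p/2$, every dataset $S'$ that differs from $S_j$ in at most $b$ records satisfies $\|f(S')-\theta\|_p\le\alpha$. If
$$\epsilon\sqrt N\ge C_p\,\mathcal L\,H/b,$$
then an $(\epsilon,\delta)$-private protocol has error at most $C_p\alpha$ with probability at least $0.9$. Here $\mathcal L$ is evaluated at $\epsilon_0=2(H+\log(2/\beta_p))/b$.

We apply this to the problem of [1]. Let the records be i.i.d. with mean zero and covariance $\Sigma$. Let $\Pi^*$ be the projector onto the leading $k$-dimensional eigenspace. Assume that $\Pi^*$ has at most $s$ nonzero rows, that $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge\lambda$, and that for some $\nu\ge\lambda$,
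$$\|x^\top Ax-\operatorname{tr}(A\Sigma)\|_{\psi_1}\le\nu\|A\|_F\tag{4.1}$$
for all symmetric $A$ of rank at most $2k$. Condition (4.1) holds with $\nu=C\lambda_1(\Sigma)$ for Gaussian records. It holds with $\nu=C\sqrt k\,\sigma^2$ for sub-Gaussian records with variance proxy $\sigma^2$.

**Corollary 4.7.** Under these assumptions, with $s,k,\lambda,\nu$ known, put $D=s(k+\log d)$ and
$$\Psi=\sqrt{\frac Dm}+\frac{D\log^{9/2}(em)\sqrt{\log(1/\delta)}}{m\epsilon\sqrt N}.$$
If $\Psi\le c$, an $(\epsilon,\delta)$-private protocol achieves $\|\hat\Pi-\Pi^*\|_F\le C(\nu/\lambda)\Psi$ with probability at least $0.9$.

No initial value or bound on the norm of a record is needed, and $d$ enters only through $\log d$. For Gaussian spiked models with spikes no larger than the noise variance, the privacy term agrees up to logarithms with the rate of [5] in dimension $s$, that is, with the support known.

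The sampling term is that of one provider, whereas the sampling term in [1] is that of the pooled data. We do not claim that the sum of our two terms is minimax optimal. A lower bound with a single-provider sampling term is known for sparse means in very high dimension [17].

### 4.4 Limits

**Theorem 4.8.** Consider $(\epsilon,\delta)$-private protocols with $\epsilon\le1/m$.

(a) *The rates are sharp.* Let $N\ge C$ and $\delta\le c/(mN)$. There is an $\epsilon_0$-private mechanism into a Euclidean unit ball, with $\epsilon_0\le C(\log N)/m$, such that every protocol has worst-case error
$$\mathbb E\|\hat\mu-\mu\|^2\ge c\min\Big\{1,\frac{\epsilon_0}{\epsilon\sqrt N\log N}\Big\}.$$
There is also a one-dimensional problem for which the conclusion of Theorem 4.4 requires $\epsilon\sqrt N\ge c_p\epsilon_0$.

(b) *The reduction fails in $\ell_\infty$.* Fix $L\ge1$ and let $n$ be large. There is a problem with $m=1$, $d=2^n$ and $R=n$ in which an $n$-private estimator has $\ell_\infty$ error at most $1$ with probability $1-o(1)$. Any protocol with error at most $L$ with probability $1/2$ needs $N\ge c\min\{2^{n/(5L)},1/\delta\}$.

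(c) *General tasks need a condition on $m\epsilon_0^2$.* Let $\epsilon_0\le1$ and $m\epsilon_0^2\ge C\log(em)$. There is a task with finitely many outputs that an $\epsilon_0$-private mechanism solves from $m$ i.i.d. records with probability $0.99$. Any protocol that solves it with probability $1/2$ needs $N\ge c\min\{e^{cm\epsilon_0^2},1/(m\delta)\}$.

## 5 Conclusion

For Euclidean estimation, the $\sqrt N$ gain seen in particular distributed problems is available to every purely private estimator, up to logarithms. We do not know whether the factor $T^{3/2}$ can be removed. We also do not know whether the given estimator may satisfy only concentrated differential privacy.

## A Appendix: Proof of Differential Privacy

Lemma A.1 bounds the sensitivity of each message, and Lemma A.2 combines the messages.

**Lemma A.1 (Sensitivity).** For neighbors $S,S'$ and all $w$ and $\sigma>0$,
$$\|\mathbb EM_j(S)-\mathbb EM_j(S')\|\le\epsilon_0,\qquad \|H_j(S;w,\sigma)-H_j(S';w,\sigma)\|\le\epsilon_0/\sigma .$$

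*Proof.* The laws of $M_j(S)$ and $M_j(S')$ have total variation distance at most $\tanh(\epsilon_0/2)\le\epsilon_0/2$. This gives the first bound.

Their density ratio lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$. Hence $F=\Lambda_j(S;\cdot)-\Lambda_j(S';\cdot)$ satisfies
$$\sup_w|F(w)|\le\epsilon_0.\tag{A.1}$$
For a unit vector $v$, Gaussian integration by parts gives
$$\langle v,\mathbb E\nabla F(w+\sigma g)\rangle=\sigma^{-1}\mathbb E\big[\langle v,g\rangle F(w+\sigma g)\big]\le\epsilon_0/\sigma.\qquad\square$$

Say that a message has *cost* $\Delta^2/v^2$ if it adds $\mathcal N(0,v^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$.

**Lemma A.2 (Adaptive Composition [18]).** An adaptive sequence of such messages, with fixed costs summing to at most $\rho$, is $(\rho/2+\sqrt{2\rho\log(1/\delta)},\delta)$-private.

*Proof of Theorem 4.1.* A provider's first message costs at most $\epsilon_0^2/(N\tau_0^2)=\rho/4$. Each of its other $KT$ messages costs at most
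$$\frac{(\epsilon_0\tau_t/\gamma)^2}{NK\tau_t^2/8}=\frac{8\rho\kappa^2}{K\gamma^2}=\frac{\rho}{2KT}.$$
The total is below $\rho$. For the stated budget, $\rho/2+\sqrt{2\rho\log(1/\delta)}\le\epsilon$. When the other datasets are fixed, the rest of the transcript is post-processing. $\square$

## B Appendix: Proof for the Main Theorem

### B.1 Notations

The datasets are fixed throughout. Define
$$\Gamma(w)=\frac1N\sum_j\Lambda_j(S_j;w)-\langle w,\mu\rangle .$$
This function is convex, and
$$\Gamma\ge0,\qquad \mathbb E\,\Gamma(vg)\le v^2/2\quad\text{for }v\ge0.\tag{B.1}$$
Both bounds follow from Jensen's inequality. For the second, if $\|Y\|\le1$ then
$$\mathbb E_g\log\mathbb E_Ye^{v\langle g,Y\rangle}\le\log\mathbb E_Ye^{v^2\|Y\|^2/2}\le v^2/2.$$

In stage $t$, the average reply is $\tilde y_i=y_i+\sqrt{K/8}\,\tau_tg_i$. Here $g_i$ is a fresh standard Gaussian vector, $\|y_i\|\le1$, and
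$$y_i-\mu=\mathbb E_g\nabla\Gamma\big(w_i+(\gamma/\tau_t)g\big).\tag{B.2}$$

We split the iterates into signal and noise by writing $z_t=a_t+\xi_t$ and $x_i=b_i+\zeta_i$. Start from $a_0=\mu$. In stage $t$, put $b_0=a_t$, $\zeta_0=\xi_t$ and
$$b_{i+1}=(1-h)b_i+hy_i,\qquad \zeta_{i+1}=(1-h)\zeta_i+h\sqrt{K/8}\,\tau_tg_i .$$
Let $a_{t+1}$ and $\xi_{t+1}$ be the averages of $b_i$ and $\zeta_i$ over $0\le i<K$.

Since $h\le1$, all signal parts lie in the unit ball. The noise parts are linear combinations of independent standard Gaussian vectors with deterministic coefficients. Any fixed linear combination of them therefore has law $\mathcal N(0,v^2I)$ for some $v$, and we call $v^2$ its variance. Signal and noise are dependent, and the proof does not need them to be independent.

### B.2 Sketch of Proof

The proof rests on four lemmas. The first shows that the noise shrinks.

**Lemma B.1.** The variance of $\xi_t$ is at most $\tau_t^2$. In stage $t$, the variance of $\xi_t-\zeta_i$ is at most $\frac32\tau_t^2$.

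The server would like to query the direction $a_t-b_i$, but it knows only a noisy version. The second lemma shows that the reply nevertheless lies, on average, almost on the correct side of $\mu$.

**Lemma B.2.** In every step, $\mathbb E\langle y_i-\mu,\,b_i-a_t\rangle\le\frac54\gamma$.

It follows that one stage adds little error to the signal.

**Lemma B.3.** $\mathbb E\|a_{t+1}-\mu\|^2\le\mathbb E\|a_t-\mu\|^2+3\gamma$.

The last lemma controls the effect of the remaining noise on the projection.

**Lemma B.4.** $\mathbb E\sup_{u\in\mathcal C}\langle g,u\rangle\le\sqrt{2m\epsilon_0}$.

### B.3 Proof of Lemma B.1

The variance of $\xi_0$ is $\tau_0^2$. Suppose that the first claim holds for $t$. We have
$$\zeta_i=(1-h)^i\xi_t+h\sqrt{K/8}\,\tau_t\sum_{l<i}(1-h)^{i-1-l}g_l .$$
In the average over $i$, the coefficient of $\xi_t$ is at most $1/(Kh)=1/4$. The coefficient of each $g_l$ is at most $\tau_t/\sqrt{8K}$. The variance of $\xi_{t+1}$ is therefore at most $\tau_t^2/16+\tau_t^2/8\le\tau_{t+1}^2$.

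Since $\sum_{l\ge0}(1-h)^{2l}\le1/h$, the variance of $\xi_t-\zeta_i$ is at most $\tau_t^2+hK\tau_t^2/8=\frac32\tau_t^2$. $\square$

### B.4 Proof of Lemma B.2

Put $\ell=\gamma/\tau_t^2$, so that the smoothing scale is $\ell\tau_t$. Define
$$U=w_i+\ell\tau_tg,\qquad V=\ell(\xi_t-\zeta_i)+\ell\tau_tg .$$
Then $V-U=\ell(b_i-a_t)$. Convexity and $\Gamma\ge0$ give the pointwise bound
$$\ell\,\langle\nabla\Gamma(U),\,b_i-a_t\rangle\le\Gamma(V)-\Gamma(U)\le\Gamma(V).$$
By Lemma B.1, $V$ is a centered isotropic Gaussian vector of variance at most $\frac52\ell^2\tau_t^2$. Take expectations, using (B.2) on the left and (B.1) on the right. This gives
$$\mathbb E\langle y_i-\mu,b_i-a_t\rangle\le\tfrac54\ell\tau_t^2=\tfrac54\gamma.\qquad\square$$

### B.5 Proof of Lemma B.3

Write $a=a_t$. Since $\|y_i-b_i\|\le2$,
$$\|b_{i+1}-a\|^2\le\|b_i-a\|^2+2h\langle y_i-\mu,b_i-a\rangle-2h\langle b_i-\mu,b_i-a\rangle+4h^2 .$$
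We also have
$$2\langle b_i-\mu,b_i-a\rangle=\|b_i-\mu\|^2+\|b_i-a\|^2-\|a-\mu\|^2\ge\|b_i-\mu\|^2-\|a-\mu\|^2 .$$
Sum over $0\le i<K$, and use $b_0=a$ and Lemma B.2. After division by $Kh$ we obtain
$$\frac1K\sum_{i<K}\mathbb E\|b_i-\mu\|^2\le\mathbb E\|a-\mu\|^2+\tfrac52\gamma+4h .$$
By convexity, the left-hand side is at least $\mathbb E\|a_{t+1}-\mu\|^2$. Finally, $4h=16/K\le\gamma/2$. $\square$

### B.6 Proof of Lemma B.4

Fix a dataset $S^\circ$ and a number $v>0$. Jensen's inequality and $m$ applications of (A.1) give, for every $S$,
$$v\langle g,\mathbb EM_j(S)\rangle\le\Lambda_j(S;vg)\le m\epsilon_0+\Lambda_j(S^\circ;vg).$$
The last expression does not depend on $S$, and its mean is at most $m\epsilon_0+v^2/2$. Average over $j$ and take $v=\sqrt{2m\epsilon_0}$. $\square$

### B.7 Proof of Main Theorem

Lemma B.3 gives $\mathbb E\|a_T-\mu\|^2\le3\gamma T=12\kappa T^{3/2}$. Since $\mu\in\mathcal C$, the projection satisfies
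$$\|\hat\mu-\mu\|^2\le\langle z_T-\mu,\hat\mu-\mu\rangle\le\tfrac12\|a_T-\mu\|^2+\tfrac12\|\hat\mu-\mu\|^2+\langle\xi_T,\hat\mu-\mu\rangle .$$
By Lemmas B.1 and B.4 and the choice of $T$, the last term has mean at most $\tau_T\sqrt{2m\epsilon_0}\le2\kappa$. Hence
$$\mathbb E\|\hat\mu-\mu\|^2\le12\kappa T^{3/2}+4\kappa\le16\kappa T^{3/2}.\qquad\square$$

## C Appendix: Proofs for the Reduction and Its Applications

### C.1 Proof of Theorem 4.4

The Mazur map $\phi(x)_i=\operatorname{sign}(x_i)|x_i|^{p/2}$ is a bijection from the $\ell_p$ unit ball to the Euclidean unit ball. Both $\phi$ and $\phi^{-1}$ have moduli of continuity that depend only on $p$ [19, Chapter 9]. Choose $\eta\in(0,1)$ and $B\ge1$, depending only on $p$, so that on the $\ell_p$ unit ball
$$\|\phi(x)-\phi(x')\|\le5\eta\ \Rightarrow\ \|x-x'\|_p\le\tfrac12,\qquad \|x-x'\|_p\le2/B\ \Rightarrow\ \|\phi(x)-\phi(x')\|\le\eta .$$
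Set $\beta_p=\eta/40$. By Markov's inequality, with probability at least $0.95$ the datasets are such that the average conditional failure probability of the $M_j$ is at most $\eta/2$. Fix such datasets.

The server keeps a center $u$ and a radius $r$ with $\|\theta-u\|_p\le r$. It starts from $u=0$ and $r=R$, and it outputs $u$ once $r<B\alpha$. While $r\ge B\alpha$, it uses the mechanisms
$$M_j'(S)=\phi\Big(\pi\Big(\frac{M_j(S)-u}{r}\Big)\Big),\qquad \pi(x)=\frac{x}{\max\{1,\|x\|_p\}} .$$
These are $\epsilon_0$-private. The map $\pi$ is $2$-Lipschitz, so the average $\mu$ of their means satisfies
$$\|\mu-\phi((\theta-u)/r)\|\le\eta+2\cdot\eta/2=2\eta .$$

Run Algorithm 1 with the budget $\rho'$ for which $16\kappa T^{3/2}=\eta^2/4$. Then $\rho'=O_p(\epsilon_0^2T^3/N)$ and $K=O_p(T)$. By Theorem 4.2, the output is within $\eta$ of $\mu$ with probability at least $3/4$.

Make $Q=\lceil C\log(2J)\rceil$ independent runs in parallel. Select an output $\hat\mu$ that is within $2\eta$ of more than half of the outputs, or any output if none qualifies. By Hoeffding's inequality, $\|\hat\mu-\mu\|\le3\eta$ with probability at least $1-1/(20J)$. On this event, $u+r\phi^{-1}(\hat\mu)$ is within $r/2$ of $\theta$. The server takes this point as its new center and halves $r$.

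There are at most $J$ halvings, so the total failure probability is at most $0.1$. The total privacy cost is at most $JQ\rho'$. By hypothesis this is at most $\epsilon^2/(4\log(1/\delta))$, and Lemma A.2 applies. $\square$

### C.2 Proof of Theorem 4.5

Let $p_S$ be the law of $M(S)$ given $S$, and put $\bar p=\mathbb Ep_S$. Discard outputs of probability zero; by pure privacy these are the same for all $S$.

*The laws are close.* Fix an output $y$ and reveal the records one at a time. Each ratio of successive conditional expectations of $p_S(y)$ has conditional mean one. It lies in an interval of length at most $e^{\epsilon_0}-1\le2\epsilon_0$, so its conditional variance is at most $\epsilon_0^2$. Hence $\mathbb Ep_S(y)^2\le e^{m\epsilon_0^2}\bar p(y)^2$, and
$$\mathbb E\,\mathrm{TV}(p_S,\bar p)\le\tfrac12\big(e^{m\epsilon_0^2}-1\big)^{1/2}\le\epsilon_0\sqrt m .$$

*A common sample.* The server publishes independent standard exponential variables $E_y$. For a law $p$, the point $y(p)=\arg\min_yE_y/p(y)$ has law $p$. This standard coupling satisfies
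$$\Pr\big(y(p)=y(\bar p)\big)=\sum_y\Big(\sum_{y'}\max\Big\{\frac{p(y')}{p(y)},\frac{\bar p(y')}{\bar p(y)}\Big\}\Big)^{-1}\ge\frac{\sum_y\min\{p(y),\bar p(y)\}}{\sum_y\max\{p(y),\bar p(y)\}}\ge1-2\,\mathrm{TV}(p,\bar p).$$

*Restoring privacy.* Let $q=1+12/\beta$. Let $M'(S)$ output the basis vector $e_y$ with probability proportional to $(p_S(y)/E_y)^q$. For every value of the public variables, $M'$ is $2q\epsilon_0$-private.

Condition on $S$, on the minimizer $y(p_S)$, and on the minimum value $r$ of $E_y/p_S(y)$. Each other ratio $E_y/p_S(y)$ then has density at most $p_S(y)$ on $(r,\infty)$. So $M'$ misses the minimizer with probability at most
$$\int_r^\infty(r/v)^q\,dv=\frac r{q-1}.$$
Also $\mathbb Er=1$. Put $y^*=y(\bar p)$, and let $\mu$ be the average of the means of the $M'(S_j)$. We have shown that
$$\mathbb E(1-\mu_{y^*})\le2\epsilon_0\sqrt m+\frac1{q-1}\le\frac\beta6 .$$
Thus $\mu_{y^*}\ge3/4$ with probability at least $1-2\beta/3$.

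Run Algorithm 1 on $M'$ and output the index of the largest coordinate of $\hat\mu$. Since $2q\epsilon_0m\le2\sqrt m$, the number of stages is $O(\log(em))$. By Theorem 4.2 and the hypothesis, $\|\hat\mu-\mu\|<1/4$ with probability at least $1-\beta/3$. On both events the output is $y^*$, whose law is $\bar p$. Privacy follows from Theorem 4.1. $\square$

### C.3 Proof of Corollary 4.6

We use the inverse-sensitivity mechanism, as in [10, 11]. For a net point $y$, let $q_S(y)$ be the least number of records that must be changed in $S$ to bring $f$ within $\alpha$ of $y$. Discard the points for which this is impossible. The score has sensitivity one and minimum zero.

Sampling $y$ with probability proportional to $e^{-\epsilon_0q_S(y)/2}$ is $\epsilon_0$-private. The sampled score exceeds $b$ with probability at most $e^{H-\epsilon_0b/2}=\beta_p/2$. Otherwise, on the robustness event, $\|y-\theta\|_p\le2\alpha$. Now apply Theorem 4.4. $\square$

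### C.4 Proof of Corollary 4.7

Let $\mathcal A$ be the set of symmetric matrices with rank at most $2k$, at most $2s$ nonzero rows, and Frobenius norm at most one. On each support, these matrices have a $1/4$-net of size $e^{Csk}$ [20, Lemma 3.1]. The difference between a matrix and its net point splits into two orthogonal symmetric matrices of rank at most $2k$. Hence the supremum of a linear functional on $\mathcal A$ is at most twice its maximum on a fixed set of $e^{CD}$ points.

Apply Bernstein's inequality and a union bound to the variables $x_i^\top Ax_i-\operatorname{tr}(A\Sigma)$. With probability at least $1-\beta_2/2$, the following holds for all $A\in\mathcal A$. The sum over all records is at most $C\nu\sqrt{mD}$ in absolute value, and the sum over any set $B$ of records is at most $C\nu(D+|B|\log(em))$. Therefore, for every $B$ with $|B|\le m/2$,
$$\sup_{A\in\mathcal A}\Big|\frac1{m-|B|}\sum_{i\notin B}x_i^\top Ax_i-\operatorname{tr}(A\Sigma)\Big|\le C\nu\Big(\sqrt{\frac Dm}+\frac{|B|\log(em)}m\Big).\tag{C.1}$$

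Call a symmetric matrix *compatible* with a dataset if it has the assumed eigengap and sparsity and satisfies (C.1). Fix an integer $1\le b\le m/4$. Let $f(S')$ be the leading projector of some matrix that is compatible with a dataset within $b$ changes of $S'$. If there is none, let $f(S')$ be a fixed sparse projector. These conditions are semialgebraic, so the choice can be made measurable.

Suppose that $\Sigma$ is compatible with $S$ and that $S'$ is within $b$ changes of $S$. Then $\Pi'=f(S')$ comes from a matrix $\Sigma'$ that is compatible with a dataset within $2b$ changes of $S$. The curvature inequality of [21] states that
$$\langle\Sigma,\Pi^*-\Pi'\rangle\ge\tfrac\lambda2\|\Pi^*-\Pi'\|_F^2 .$$
Adding the corresponding inequality for $\Sigma'$ gives $\lambda\|\Pi^*-\Pi'\|_F^2\le\langle\Sigma-\Sigma',\Pi^*-\Pi'\rangle$. Apply (C.1) to both datasets, with $B$ the set of positions where they differ. This yields
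$$\|\Pi'-\Pi^*\|_F\le\alpha:=\frac{C\nu}\lambda\Big(\sqrt{\frac Dm}+\frac{b\log(em)}m\Big).$$

We apply Corollary 4.6 with $p=2$ and $R=\sqrt k$. Since $\alpha\ge\sqrt{k/m}$, the covering bound of [20] allows $H=CD\log(em)$. Both $J$ and $T$ are $O(\log(em))$, so $\mathcal L\le C\log^{5/2}(em)\sqrt{\log(1/\delta)}$. It therefore suffices to take
$$b=\Big\lceil\frac{CD\log^{7/2}(em)\sqrt{\log(1/\delta)}}{\epsilon\sqrt N}\Big\rceil .$$
The condition $\Psi\le c$ ensures $b\le m/4$, and this choice gives $\alpha\le C(\nu/\lambda)\Psi$. $\square$

## D Appendix: Proof of the Lower Bounds

### D.1 Technical Preliminaries

For a law $Q$ on datasets, let $\mathsf P_Q$ be the law of the transcript when the providers draw their datasets independently from $Q$. Write $Q\varphi$ for the mean of $\varphi$ under $Q$.

**Lemma D.1.** Let $\epsilon\le1/m$. Let $Q_0$ be fixed and $Q$ be random, and put $\chi=\sup_{|\varphi|\le1}\mathbb E(Q\varphi-Q_0\varphi)^2$. Then
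$$\mathbb E\,\mathrm{TV}(\mathsf P_Q,\mathsf P_{Q_0})^2\le CN(m^2\epsilon^2\chi+m\delta).$$

*Proof.* We first recall the cut-and-paste argument of [22, 23]. Let $f_A$ be the square root of the transcript density when the providers in $A$ use $Q$ and the others use $Q_0$. The density has one factor per provider. For disjoint $A,B$ this gives $f_Af_B=f_{A\cup B}f_\emptyset$, and so $\|f_{A\cup B}-f_\emptyset\|_2=\|f_A-f_B\|_2$.

For a partition of the providers into $2^l$ possibly empty sets $A_i$,
$$\sum_{i<i'}\|f_{A_i}-f_{A_{i'}}\|_2^2\le2^l\sum_i\|f_{A_i}-f_\emptyset\|_2^2 .$$
A random perfect matching contains each pair with probability $1/(2^l-1)$. Merging the sets along some matching therefore multiplies $\sum_i\|f_{A_i}-f_\emptyset\|_2^2$ by at most $(1-2^{-l})^{-1}$. The product of these factors over $l\ge1$ is less than $4$. Hence
$$\mathrm{TV}(\mathsf P_Q,\mathsf P_{Q_0})^2\le\|f_{[N]}-f_\emptyset\|_2^2\le4\sum_j\|f_{\{j\}}-f_\emptyset\|_2^2 .$$

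Fix $j$. Let $W_S$ be the transcript law when provider $j$ holds $S$ and the others use $Q_0$. By group privacy, any two of these laws satisfy the $(m\epsilon,3m\delta)$ privacy inequality. Fix one of them, $W$. Clip the density of the absolutely continuous part of $W_S$ with respect to $W$ to the interval $[e^{-m\epsilon},e^{m\epsilon}]$.

The resulting measure is within $6m\delta$ of $W_S$ in $L^1$. Its density at a transcript $z$ is at least $1/e$ and has the form $1+2m\epsilon\,\varphi_z(S)$ with $|\varphi_z|\le1$. The squared $L^2$ distance between square roots of densities is at most the $L^1$ distance between the densities. Therefore
$$\|f_{\{j\}}-f_\emptyset\|_2^2\le Cm\delta+Cm^2\epsilon^2\int(Q\varphi_z-Q_0\varphi_z)^2\,dW(z).$$
Neither $W$ nor $\varphi_z$ depends on $Q$. Take expectations and sum over $j$. $\square$

### D.2 Proof of Theorem 4.8(a)

Let $d=\lceil C\max\{1,m\epsilon\sqrt N\}\rceil$, $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$ and $\epsilon_0=2\log(2d)/m$. Let $M(S)$ equal $v\in\mathcal X$ with probability proportional to $\exp(\epsilon_0n_v/2)$, where $n_v$ counts the copies of $v$ in $S$. This mechanism is $\epsilon_0$-private. On $m$ copies of $v$ its mean is $av$, where $a=(2d-1)/(4d-1)\ge1/3$.

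For $\theta\in\{\pm1\}^d$, let $Q_\theta$ produce $m$ copies of $\theta_Ie_I$, with $I$ uniform. Flipping one sign changes $Q_\theta\varphi$ by at most $2/d$. By Lemma D.1, it changes the transcript law by at most $1/2$ in total variation.

By Assouad's lemma, every estimator of $a\theta/d$ has mean squared error at least $c/d$ for some $\theta$. Moreover, $\mathbb E\|\mu-a\theta/d\|^2\le1/N$, which is negligible against $1/d$ when $N\ge C$. Thus the error in estimating $\mu$ is at least $c/d$. The first claim follows because $m\epsilon_0\le C\log N$.

For the second claim, let all records equal $\theta\in\{\pm1\}$. The same mechanism with $d=1$ and $\epsilon_0=2\log(1/\beta_p)/m$ returns $\theta$ with probability at least $1-\beta_p$. Assumption 4.3 therefore holds for every $\alpha>0$. By Lemma D.1, determining the sign with probability $0.9$ requires $Nm^2\epsilon^2\ge c$. $\square$

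### D.3 Proof of Theorem 4.8(b)

Choose a multiset $G\subset\mathbb F_2^n$ of size $\lfloor2^{n/(4L)}\rfloor-1$ on which every nontrivial character has mean at most $C\sqrt{n/|G|}$ in absolute value. A random choice works, by Hoeffding's inequality and a union bound. For large $n$, $G$ spans $\mathbb F_2^n$, so its Cayley graph has diameter at most $n$. The map $\iota(v)=(\operatorname{dist}(v,u))_u$ embeds the graph metric isometrically in $\ell_\infty^{2^n}$.

The parameter is $\iota(v)$, and a record is $v$ plus a uniform element of $G$. Randomized response with budget $n$ returns the record with probability $e^n/(e^n+2^n-1)=1-o(1)$. Applying $\iota$ to its output gives error at most $1$ on this event.

Now let $v$ be uniform, and let $Q_0$ be the uniform law. Parseval's identity gives $\chi\le Cn/|G|$. Any estimate is within $L$ of at most $(|G|+1)^{2L}\le2^{n/2}$ parameters. An estimate independent of $v$ therefore succeeds with probability at most $2^{-n/2}$. By Lemma D.1, success with probability $1/2$ forces $N(n/|G|+\delta)\ge c$. $\square$

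### D.4 Proof of Theorem 4.8(c)

The construction uses Shamir's secret sharing [24]. Each provider can recover some secrets, but any particular secret is rarely recoverable.

Let $\Delta=\lfloor c_1\epsilon_0m\rfloor$, $A=\Delta^2/m$ and $t=\lceil m/2\rceil+\Delta$, where $c_1$ is a small constant. By hypothesis, we may assume $A\ge20\log(em)$. Let $\mathbb F$ be a field of size between $e^A$ and $2e^A$, and let $G=\lceil e^{C_1A}\rceil$.

The parameter is a list $\theta=(f_1,\dots,f_G)$ of polynomials over $\mathbb F$ of degree less than $t$. A record has $G$ independent coordinates. Coordinate $a$ is blank with probability $1/2$. Otherwise it equals $(u,f_a(u))$ for a uniform $u\in\mathbb F$. The task is to output any pair $(a,f_a(0))$.

*One provider succeeds.* Give $(a,v)$ the following score. Over all polynomials $f$ of degree less than $t$ with $f(0)=v$, take the largest number of distinct points in coordinate $a$ of the dataset that lie on the graph of $f$. This score has sensitivity one. A wrong answer has score at most $t-1$.

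By the standard lower bound on binomial tails, a given coordinate contains $t+\Delta$ distinct points with probability at least $e^{-C_0A}$, where $C_0$ is absolute. Take $C_1=C_0+1$. Then some correct answer has score at least $t+\Delta$, except with probability $\exp(-e^A)$. In that case the $\epsilon_0$-private exponential mechanism errs with probability at most
$$G|\mathbb F|e^{-\epsilon_0\Delta/2}\le4\exp\big((C_1+1)A-A/(2c_1)\big).$$
For small $c_1$, the two failure probabilities sum to less than $0.01$.

*A protocol fails.* Let $\theta$ be uniform. Let $Q_\theta$ be the law of a dataset, and put $Q_0=\mathbb EQ_\theta$. Let $U$ list the blanks and evaluation points of the dataset; it is independent of $\theta$. Let $V_a(U)\subset\mathbb F^t$ be the span of the vectors $(1,u,\dots,u^{t-1})$ over the points $u$ in coordinate $a$, and put $V(U)=\prod_aV_a(U)$.

Given $U$, a test $\varphi$ is a function $\varphi_U(\theta)$ whose Fourier transform is supported on $V(U)$. The Cauchy–Schwarz inequality and Parseval's identity give
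$$\operatorname{Var}_\theta(Q_\theta\varphi)=\sum_{\omega\ne0}\big|\mathbb E_U\hat\varphi_U(\omega)\big|^2\le\max_{\omega\ne0}\Pr(\omega\in V(U)).$$

Fix $\omega\neq0$ and an index $a$ with $\omega_a\ne0$. Coordinate $a$ has at least $t$ points with probability at most $e^{-2A}$. Reveal its first $t-1$ points one at a time. For $\omega_a$ to enter the span at a given step, the new vector must lie in the span of $\omega_a$ and the earlier vectors. This is a proper subspace of $\mathbb F^t$, so it contains at most $t-1$ vectors of the form $(1,u,\dots,u^{t-1})$. Consequently,
$$\chi\le e^{-2A}+t^2/|\mathbb F|\le e^{-A/2}.$$

Under $Q_0$, the transcript is independent of $\theta$, so the output is correct with probability $1/|\mathbb F|$. By Lemma D.1, success with probability $1/2$ forces $N(e^{-A/2}+m\delta)\ge c$. Since $A\ge cm\epsilon_0^2$, the claim follows. $\square$
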